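# A Short Proof of the Interpolatory $\mathcal H_2\otimes\mathcal L_2$-optimality Conditions for Diagonal Parametric Reduced-order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mlinarić, Benner, and Gugercin found interpolatory necessary conditions for a diagonal reduced-order model of a parametric linear time-invariant system to be $\mathcal H_2\otimes\mathcal L_2$-optimal. We give a short, self-contained proof under their integrability and uniform stability assumptions. Their general theorem and both of its specializations are read off from the partial derivatives of one scalar function. For poles that are affine in one real parameter, their modified transfer function is an integral of the original one along a segment. This replaces their closed-form computations by one elementary integral and removes the structural assumptions on the full-order model.

## 1 Introduction

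Let a full-order model (FOM) be given by the linear time-invariant equations
$$
\mathcal E(q)\dot x=\mathcal A(q)x+\mathcal B(q)u,\qquad y=\mathcal C(q)x,
$$
with $n$ states, $n_{\rm i}$ inputs, $n_{\rm o}$ outputs, and a parameter $q$ in a measure space $(\mathcal Q,\mu)$. We approximate it by a reduced-order model (ROM) with $r$ states,
$$
\dot{\hat x}=\hat{\mathcal A}(q)\hat x+\hat{\mathcal B}(q)u,\qquad \hat y=\hat{\mathcal C}(q)\hat x .
$$
The two transfer functions are $H=\mathcal C(s\mathcal E-\mathcal A)^{-1}\mathcal B$ and $\hat H=\hat{\mathcal C}(sI-\hat{\mathcal A})^{-1}\hat{\mathcal B}$. The quantity to be minimized is the squared $\mathcal H_2\otimes\mathcal L_2$ error
$$
\|H-\hat H\|^2=\int_{\mathcal Q}\|H(\cdot,q)-\hat H(\cdot,q)\|_{\mathcal H_2}^2\,d\mu(q). \tag{1.1}
$$
All ROMs in this paper are *diagonal structured ROMs* (D-StROMs). This means that
$$
\hat{\mathcal A}(q)=\sum_i\alpha_i(q)\hat A_i,\qquad
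\hat{\mathcal B}(q)=\sum_j\beta_j(q)\hat B_j,\qquad
\hat{\mathcal C}(q)=\sum_k\gamma_k(q)\hat C_k, \tag{1.2}
$$
where the sums are finite and $\alpha_i,\beta_j,\gamma_k\colon\mathcal Q\to\mathbb C$ are prescribed measurable functions. The unknowns are the complex matrices $\hat A_i,\hat B_j,\hat C_k$, with every $\hat A_i$ diagonal.

Without parameters, an $\mathcal H_2$-optimal ROM with simple poles is a bitangential Hermite interpolant of $H$ at its reflected poles [ML67, GAB08]. Baur et al. [BBBG11] and Grimm [Gri18] obtained parametric versions for poles that do not depend on $q$. Hund et al. [HMMS22] allowed moving poles and gave conditions in terms of matrix equations.

Interpolatory conditions for moving poles are due to Mlinarić, Benner, and Gugercin [MBG24]. Their Theorem 3.2 treats general D-StROMs. Their Theorem 4.1 treats parameters in the inputs and outputs, and their Theorem 5.1 treats poles that are affine in one parameter.

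Their proof, the only one we know, spans three papers. It starts from the Fréchet gradients of a general $\mathcal L_2$ error with respect to full matrices [MG23]. These are extended to complex matrices and projected onto diagonal ones in [MBG23], and then evaluated by contour integration in [MBG24]. Theorem 5.1 further requires three integrals and two partial derivatives in closed form, the algebra that matches them, and a final elimination.

We reprove all three theorems, with the same numbering and under the same assumptions, (3.1) and (3.2) below. No result from those papers is used. Two changes shorten the argument.

1. We apply Cauchy's formula before differentiating. What remains is a scalar holomorphic function, controlled by one norm bound. Matrix gradients, dual states, and remainder estimates are not needed.
2. In the special cases we also integrate over $q$ before differentiating. For affine poles, we take the endpoint values of the poles as unknowns. The scalar function becomes $\sum_i c_i^*G(p_i)b_i$, and its partial derivatives are the four conditions of Theorem 5.1.

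The tools are classical. Differentiating a pole-residue expression for the non-parametric error goes back to Meier and Luenberger [ML67]; see also [BG12]. Treating a variable and its conjugate separately is Wirtinger's device, also used in [MBG23]. Our Lemma 3.1 is a form of the familiar orthogonality between the error and the tangent directions; see [GAB08] and [MBG23, Remark 2.5]. Related optimality conditions were recently obtained in scalar reproducing kernel spaces on subsets of $\mathbb C$ [DAKV26] and for infinite-dimensional inputs and outputs [TBG26]. Our contribution is the shorter route to the parametric theorems, in particular the representation (5.4).

Section 2 states the two textbook facts we use. Section 3 proves the general theorem, Sections 4 and 5 prove the special cases, and Section 6 concludes.

## 2 Background

Write $\mathbb C_+$ and $\mathbb C_-$ for the open right and left half-planes. Let $\mathcal H_2$ be the Hardy space of matrix-valued functions on $\mathbb C_+$, with
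$$
\langle F_1,F_2\rangle_{\mathcal H_2}=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}\big(F_2(\mathrm i\omega)^*F_1(\mathrm i\omega)\big)\,d\omega .
$$
Let $\mathcal H_2\otimes\mathcal L_2=\mathcal L_2(\mathcal Q,\mu;\mathcal H_2)$, with inner product $\langle\cdot,\cdot\rangle$. Unless a form is specified, $H$ is any $n_{\rm o}\times n_{\rm i}$ element of this space, rational or not.

**Cauchy's formula** [Dur70, Chapter 11]. For $F\in\mathcal H_2$, $\lambda\in\mathbb C_-$, and vectors $b,c$,
$$
\Big\langle F,\frac{cb^*}{\cdot-\lambda}\Big\rangle_{\mathcal H_2}=c^*F(-\bar\lambda)\,b,
\qquad\text{and in particular}\qquad
\Big\|\frac{cb^*}{\cdot-\lambda}\Big\|_{\mathcal H_2}=\frac{\|c\|_2\|b\|_2}{\sqrt{2|\operatorname{Re}\lambda|}} . \tag{2.1}
$$

**Differentiation under the integral** (see [Mat01]). Let $g(z,q)$ be measurable in $q$ for each $z$ in an open set $\Omega\subseteq\mathbb C^N$. Suppose that, for almost every $q$, the function $g(\cdot,q)$ is holomorphic on $\Omega$ and bounded by $m(q)$, where $m$ is integrable. Then $\int g(z,q)\,d\mu(q)$ is holomorphic, and its partial derivatives are the absolutely convergent integrals of those of $g$. Indeed, Cauchy's estimates bound the derivatives of $g$ locally by a multiple of $m$, so dominated convergence applies.

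## 3 $\mathcal H_2\otimes\mathcal L_2$-optimal Parametric Interpolation

Collect the diagonal entries of the $\hat A_i$ and all entries of the $\hat B_j$ and $\hat C_k$ in a vector $\theta\in\mathbb C^N$. Let $\lambda_\ell(q)$ be the $\ell$th diagonal entry of $\hat{\mathcal A}(q)$, and put $c_\ell(q)=\hat{\mathcal C}(q)e_\ell$ and $b_\ell(q)=\hat{\mathcal B}(q)^*e_\ell$. Since $\hat{\mathcal A}(q)$ is diagonal, the reduced transfer function is
$$
\hat H_\theta(s,q)=\sum_{\ell=1}^r\frac{c_\ell(q)b_\ell(q)^*}{s-\lambda_\ell(q)} .
$$
Here $c_\ell,b_\ell^*,\lambda_\ell$ are linear in $\theta$, so $c_\ell^*,b_\ell,\bar\lambda_\ell$ are linear in $\bar\theta$.

Write $|\alpha|=\sum_i|\alpha_i|$, and define $|\beta|$ and $|\gamma|$ likewise. We assume that $|\alpha|>0$ almost everywhere, since otherwise no ROM is stable, and that
$$
\rho:=\frac{|\beta|\,|\gamma|}{\sqrt{|\alpha|}}\in\mathcal L_2(\mathcal Q,\mu). \tag{3.1}
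$$
We call $\theta$ *admissible* if, for some $\delta>0$,
$$
\operatorname{Re}\lambda_\ell(q)\le-\delta\,|\alpha(q)|\qquad\text{for all $\ell$ and almost all $q$.} \tag{3.2}
$$
A ROM is *optimal* for $H$ if its vector $\theta$ is admissible and locally minimizes (1.1) among admissible vectors.

For stable ROMs, these are exactly the standing assumptions of [MBG24], listed in its Lemma 3.1, with $\hat{\mathcal E}=I$. The first of those is (3.1). Another asks that each $|\alpha_i(q)|\,\|(sI-\hat{\mathcal A}(q))^{-1}\|_{\mathcal L_\infty}$ be essentially bounded. This is (3.2), because the norm equals $\max_\ell 1/|\operatorname{Re}\lambda_\ell(q)|$. The remaining one bounds $s(sI-\hat{\mathcal A}(q))^{-1}$ on the imaginary axis. It follows from (3.2), because $s/(s-\lambda)=1+\lambda/(s-\lambda)$ and $|\lambda_\ell|\le\|\theta\|_\infty|\alpha|$.

All the analysis in the paper is in the next lemma.

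**Lemma 3.1.** *Assume (3.1), and let $\theta_0$ be admissible. For each fixed $F\in\mathcal H_2\otimes\mathcal L_2$, the function*
$$
P_F(\theta):=\langle F,\hat H_\theta\rangle=\int_{\mathcal Q}\sum_{\ell=1}^r c_\ell(q)^*\,F\big(-\overline{\lambda_\ell(q)},q\big)\,b_\ell(q)\,d\mu(q) \tag{3.3}
$$
*is holomorphic in $\bar\theta$ for $\theta$ near $\theta_0$ and may be differentiated under the integral. If $\hat H=\hat H_{\theta_0}$ is optimal for $H$, then $P_H$ and $P_{\hat H}$ have the same first derivatives at $\theta_0$.*

*Proof.* Take $\delta$ from (3.2) for $\theta_0$, and let $U=\{\theta:\|\theta-\theta_0\|_\infty<\delta/2\}$. On $U$, each $\lambda_\ell(q)$ differs from its value at $\theta_0$ by at most $\delta|\alpha(q)|/2$. So (3.2) holds throughout $U$, with $\delta/2$ and the same null set. By (2.1), there is a constant $C$ such that
$$
\|\hat H_\theta(\cdot,q)\|_{\mathcal H_2}\le\sum_{\ell=1}^r\frac{\|c_\ell(q)\|_2\|b_\ell(q)\|_2}{\sqrt{\delta|\alpha(q)|}}\le C\rho(q),\qquad\theta\in U.
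$$
Thus $\hat H_\theta\in\mathcal H_2\otimes\mathcal L_2$, and (2.1) gives (3.3). The integrand in (3.3) is holomorphic in $\bar\theta$ and bounded by the integrable function $C\rho(q)\|F(\cdot,q)\|_{\mathcal H_2}$. This proves the first claim.

Likewise, for $\theta,\eta\in U$, the integrand of $\langle\hat H_\theta,\hat H_\eta\rangle$ is rational in $(\theta,\bar\eta)$ with nonvanishing denominators, and it is bounded by $C^2\rho^2$. Hence
$$
K(\theta,\eta):=\langle H-\hat H_\theta,H-\hat H_\eta\rangle=\|H\|^2-\overline{P_H(\theta)}-P_H(\eta)+\langle\hat H_\theta,\hat H_\eta\rangle
$$
is holomorphic in $(\theta,\bar\eta)$. The squared error is $K(\theta,\theta)$, and its differential $h\mapsto\partial_\theta K\,h+\partial_{\bar\eta}K\,\bar h$ vanishes at $\theta_0$. Comparing $h$ with $\mathrm ih$ gives $\partial_{\bar\eta}K(\theta_0,\theta_0)=0$. This is the second claim, because $K(\theta_0,\eta)=\text{const}-P_H(\eta)+P_{\hat H}(\eta)$. ∎

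In $P_{\hat H}$, the subscript stays fixed at the optimum, and only the points and directions in (3.3) vary. Each of the three theorems follows by writing out the derivatives of $P_H$ and $P_{\hat H}$.

**Theorem 3.2** ([MBG24, Theorem 3.2]). *Assume (3.1), and let $\hat H$ be an optimal D-StROM for $H\in\mathcal H_2\otimes\mathcal L_2$, so that in particular (3.2) holds. Put $p_\ell(q)=-\overline{\lambda_\ell(q)}$. Then, for all $\ell,i,j,k$,*
$$
\int_{\mathcal Q}\overline{\gamma_k}\;H(p_\ell,q)\,b_\ell\,d\mu=\int_{\mathcal Q}\overline{\gamma_k}\;\hat H(p_\ell,q)\,b_\ell\,d\mu, \tag{3.4a}
$$
$$
\int_{\mathcal Q}\overline{\beta_j}\;c_\ell^*H(p_\ell,q)\,d\mu=\int_{\mathcal Q}\overline{\beta_j}\;c_\ell^*\hat H(p_\ell,q)\,d\mu, \tag{3.4b}
$$
$$
\int_{\mathcal Q}\overline{\alpha_i}\;c_\ell^*\frac{\partial H}{\partial s}(p_\ell,q)\,b_\ell\,d\mu=\int_{\mathcal Q}\overline{\alpha_i}\;c_\ell^*\frac{\partial\hat H}{\partial s}(p_\ell,q)\,b_\ell\,d\mu. \tag{3.4c}
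$$
*Here $\alpha_i,\beta_j,\gamma_k,b_\ell,c_\ell,p_\ell$ are evaluated at $q$, and all integrals converge absolutely.*

*Proof.* We have
$$
c_\ell^*=\sum_k\overline{\gamma_k}\,(\hat C_ke_\ell)^*,\qquad
b_\ell=\sum_j\overline{\beta_j}\,\hat B_j^*e_\ell,\qquad
p_\ell=-\sum_i\overline{\alpha_i}\,\overline{(\hat A_i)_{\ell\ell}} .
$$
So the left-hand sides of (3.4) are the derivatives of (3.3), for $F=H$, with respect to $(\hat C_ke_\ell)^*$, $\hat B_j^*e_\ell$, and $-\overline{(\hat A_i)_{\ell\ell}}$. The right-hand sides are the same derivatives for $F=\hat H$. They agree by Lemma 3.1. ∎

For real $\alpha_i,\beta_j,\gamma_k$, the bars on these functions disappear and (3.4) is the statement in [MBG24]. The poles need not be distinct. The next two remarks concern the scope of the theorem and are not used in any proof.

**Remark 3.3 (Real ROMs).** Suppose that $\alpha_i,\beta_j,\gamma_k$ are real and $H(\bar s,q)=\overline{H(s,q)}$. Then all our conclusions also hold for a local minimizer among the admissible ROMs whose terms are real or occur in prescribed conjugate pairs. These ROMs are the admissible fixed points of the real-linear isometry $\tau$ that conjugates $\theta$ and swaps paired indices. The error is $\tau$-invariant, so its real gradient at a fixed point lies in the fixed subspace. At a constrained minimizer the gradient is also orthogonal to that subspace, and so it vanishes. Lemma 3.1 uses optimality only through this vanishing. The argument is the principle of symmetric criticality [Pal79].

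**Remark 3.4 (Stability alone cannot replace (3.2)).** Let $\mu$ be the standard Gaussian measure on $\mathbb R$, and take
$$
H=\frac{1+q}{s+1},\qquad \hat H=\frac{\kappa}{s-\xi_1-q\xi_2}.
$$
Then (3.1) holds, and stability for almost all $q$ forces $\xi_2=\mathrm i\omega$ with $\omega$ real. By Plancherel's theorem, the inequality $1+x^2\le e^{x^2}$, and the Cauchy–Schwarz inequality,
$$
|\langle H,\hat H\rangle|=\Big|\bar\kappa\int_0^\infty e^{(\bar\xi_1-1)t}(1-\mathrm i\omega t)e^{-\omega^2t^2/2}\,dt\Big|\le\frac{\|\hat H\|}{\sqrt2}.
$$
Hence $\|H-\hat H\|^2\ge1-\sqrt2\,\|\hat H\|+\|\hat H\|^2\ge\frac12$, with equality for $\hat H=1/(s+1)$. For this global minimizer among stable ROMs, the two sides of (3.4c) with $\alpha_2(q)=q$ are $-\frac14$ and $0$.

## 4 Parameters in Inputs and Outputs

Let $\mathcal Q=[0,1]^2$ with Lebesgue measure. As in [BBBG11, MBG24], take
$$
\hat{\mathcal A}=\operatorname{diag}(\lambda_1,\dots,\lambda_r),\qquad
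\hat{\mathcal B}(q)=\hat B_1+q_1\hat B_2,\qquad
\hat{\mathcal C}(q)=\hat C_1+q_2\hat C_2 . \tag{4.1}
$$
Then (3.1) holds, and admissibility means that all $\lambda_\ell$ lie in $\mathbb C_-$. Suppose that
$$
H(s,q)=\begin{bmatrix}I&q_2I\end{bmatrix}\mathbf H(s)\begin{bmatrix}I\\q_1I\end{bmatrix} \tag{4.2}
$$
for some $\mathbf H\in\mathcal H_2$ of size $2n_{\rm o}\times2n_{\rm i}$. The function $\hat H$ has the same form, with
$$
\hat{\mathbf H}(s)=\begin{bmatrix}\hat C_1\\\hat C_2\end{bmatrix}(sI-\hat{\mathcal A})^{-1}\begin{bmatrix}\hat B_1&\hat B_2\end{bmatrix}.
$$
Set
$$
M=\begin{bmatrix}1&1/2\\1/2&1/3\end{bmatrix},\qquad
\mathfrak b_\ell=(M\otimes I)\begin{bmatrix}\hat B_1^*e_\ell\\\hat B_2^*e_\ell\end{bmatrix},\qquad
\mathfrak c_\ell=(M\otimes I)\begin{bmatrix}\hat C_1e_\ell\\\hat C_2e_\ell\end{bmatrix}.
$$

**Theorem 4.1** ([MBG24, Theorem 4.1]). *If the ROM (4.1) is optimal for $H$ in (4.2), then for every $\ell$, with $p_\ell=-\bar\lambda_\ell$,*
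$$
\mathbf H(p_\ell)\mathfrak b_\ell=\hat{\mathbf H}(p_\ell)\mathfrak b_\ell,\qquad
\mathfrak c_\ell^*\mathbf H(p_\ell)=\mathfrak c_\ell^*\hat{\mathbf H}(p_\ell),\qquad
\mathfrak c_\ell^*\mathbf H'(p_\ell)\mathfrak b_\ell=\mathfrak c_\ell^*\hat{\mathbf H}'(p_\ell)\mathfrak b_\ell .
$$

*Proof.* Insert (4.2) into (3.3). The factors to the left of $\mathbf H$ depend only on $q_2$, and those to the right only on $q_1$. Since $\int_0^1[1\ \ t]^{\mathsf T}[1\ \ t]\,dt=M$, we get $P_H=\sum_\ell\mathfrak c_\ell^*\mathbf H(p_\ell)\mathfrak b_\ell$. The same formula with the fixed function $\hat{\mathbf H}$ gives $P_{\hat H}$. As $M$ is invertible, $(\mathfrak c_\ell^*,\mathfrak b_\ell,p_\ell)_\ell$ are linear coordinates for $\bar\theta$. Differentiate in these coordinates and apply Lemma 3.1. ∎

## 5 Parameter in Dynamics

Let $\mathcal Q=[a,b]$, $a<b$, with Lebesgue measure. Take $\hat{\mathcal A}(q)=\hat A_1+q\hat A_2$ with constant $\hat{\mathcal B}$ and $\hat{\mathcal C}$, and let the FOM have the same structure. Thus
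$$
H(s,q)=\sum_{j=1}^n\frac{\Phi_j}{s-\nu_j(q)},\qquad
\hat H(s,q)=\sum_{j=1}^r\frac{c_jb_j^*}{s-\lambda_j(q)}, \tag{5.1}
$$
with constant residues and affine poles $\nu_j,\lambda_j\colon[a,b]\to\mathbb C_-$. Conditions (3.1) and (3.2) hold by compactness.

For $\sigma_a,\sigma_b\in\mathbb C_-$ and $s_a,s_b\in\mathbb C_+$, the paper [MBG24] defines
$$
f_{\sigma_a,\sigma_b}(s_a,s_b)=\frac{b-a}{(s_b-\sigma_b)-(s_a-\sigma_a)}\,\ln\frac{s_b-\sigma_b}{s_a-\sigma_a}.
$$
We use the principal logarithm. When $s_b-\sigma_b=s_a-\sigma_a$, we give $f$ its limiting value $(b-a)/(s_a-\sigma_a)$. The modified transfer functions on $\mathbb C_+^2$ are
$$
G=\sum_{j=1}^nf_{\nu_j(a),\nu_j(b)}\,\Phi_j,\qquad
\hat G=\sum_{j=1}^rf_{\lambda_j(a),\lambda_j(b)}\,c_jb_j^* . \tag{5.2}
$$

**Theorem 5.1** ([MBG24, Theorem 5.1]). *Let $H,\hat H$ be as in (5.1), with $\hat H$ optimal for $H$. Then for $i=1,\dots,r$, with $p_i=\big(-\overline{\lambda_i(a)},-\overline{\lambda_i(b)}\big)$,*
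$$
\begin{aligned}
G(p_i)\,b_i&=\hat G(p_i)\,b_i, &\qquad c_i^*\frac{\partial G}{\partial s_a}(p_i)\,b_i&=c_i^*\frac{\partial\hat G}{\partial s_a}(p_i)\,b_i,\\
c_i^*G(p_i)&=c_i^*\hat G(p_i), & c_i^*\frac{\partial G}{\partial s_b}(p_i)\,b_i&=c_i^*\frac{\partial\hat G}{\partial s_b}(p_i)\,b_i .
\end{aligned} \tag{5.3}
$$

*Proof.* Let $s(q)$ and $\sigma(q)$ be the affine functions with endpoint values $(s_a,s_b)$ and $(\sigma_a,\sigma_b)$. Their difference $w(q)$ stays in $\mathbb C_+$. There $\ln w$ is a primitive of $1/w$, and $\ln w(b)-\ln w(a)=\ln\big(w(b)/w(a)\big)$. Hence
$$
f_{\sigma_a,\sigma_b}(s_a,s_b)=\int_a^b\frac{dq}{s(q)-\sigma(q)},
$$
which is also true when $w$ is constant. Summing over the poles gives
$$
G(s_a,s_b)=\int_a^bH(s(q),q)\,dq,\qquad
\hat G(s_a,s_b)=\int_a^b\hat H(s(q),q)\,dq . \tag{5.4}
$$
Since $q$ is real, $-\overline{\lambda_i(q)}$ is the affine function with endpoint values $p_i$. So (3.3) reads
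$$
P_H=\sum_{i=1}^rc_i^*G(p_i)\,b_i,\qquad
P_{\hat H}=\sum_{i=1}^rc_i^*\hat G(p_i)\,b_i ,
$$
with $G$ and $\hat G$ fixed. Because $a\ne b$, the entries of $(c_i^*,b_i,p_i)_i$ are linear coordinates for $\bar\theta$. By Lemma 3.1, the two sums have equal derivatives with respect to $c_i^*$, $b_i$, and the two components of $p_i$. These equalities are (5.3). ∎

The integral for $f$ is the classical formula for the reciprocal of the logarithmic mean [Car72]. The poles of $H$ were used only to identify (5.2) with (5.4), so (5.4) can serve as the definition of $G$ in greater generality.

**Corollary 5.2.** *Let $\mathcal Q\subset\mathbb R^d$ be a simplex with vertices $v_0,\dots,v_d$ and barycentric coordinates $w_0,\dots,w_d$. Let $\mu$ be a finite Borel measure on $\mathcal Q$, and let $H\in\mathcal H_2\otimes\mathcal L_2$. Suppose that $\hat H$ locally minimizes (1.1) among D-StROMs with constant $\hat{\mathcal B},\hat{\mathcal C}$ and affine poles $\lambda_i\colon\mathcal Q\to\mathbb C_-$. On $\mathbb C_+^{d+1}$ define*
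$$
G(s_0,\dots,s_d)=\int_{\mathcal Q}H\Big(\sum_m w_m(q)s_m,\;q\Big)\,d\mu(q),
$$
*and define $\hat G$ from $\hat H$ in the same way. Then (5.3) holds at $p_i=\big(-\overline{\lambda_i(v_m)}\big)_{m=0}^d$, with one derivative condition for each $s_m$.*

*Proof.* Take $\alpha_m=w_m$, so that $\hat A_m=\hat{\mathcal A}(v_m)$. Then $|\alpha|=\rho=1$, so (3.1) holds, and the ROMs in question form an open set of admissible vectors. By (3.3), $P_H=\sum_ic_i^*G(p_i)b_i$, and likewise for $P_{\hat H}$. The first part of Lemma 3.1, applied to ROMs of order one, shows that $G$ and $\hat G$ are holomorphic. The second part gives the conditions. ∎

## 6 Conclusions

Under (3.1) and (3.2), the optimality conditions of [MBG24] all say that $\langle H,\hat H_\theta\rangle$ and $\langle\hat H,\hat H_\theta\rangle$ have the same first derivatives at the optimum. Differentiating under the parameter integral gives the general conditions. Integrating first gives the two bitangential Hermite forms, and the form for affine poles extends to any $H\in\mathcal H_2\otimes\mathcal L_2$ over a simplex with a finite measure. As in [MBG24], only necessity is asserted, and only for diagonal ROMs.

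## References

[BBBG11] U. Baur, C. Beattie, P. Benner, and S. Gugercin. Interpolatory projection methods for parameterized model reduction. *SIAM J. Sci. Comput.* 33 (2011), 2489–2518.

[BG12] C. Beattie and S. Gugercin. Realization-independent $\mathcal H_2$-approximation. *Proc. 51st IEEE Conference on Decision and Control* (2012), 4953–4958.

[Car72] B. C. Carlson. The logarithmic mean. *Amer. Math. Monthly* 79 (1972), 615–618.

[DAKV26] T. Dózsa, A. Angino, R. Krause, and M. Voigt. Norm-optimal model order reduction in reproducing kernel Hilbert spaces. arXiv:2610.28224, 2026.

[Dur70] P. L. Duren. *Theory of $H^p$ Spaces.* Academic Press, 1970.

[GAB08] S. Gugercin, A. C. Antoulas, and C. Beattie. $\mathcal H_2$ model reduction for large-scale linear dynamical systems. *SIAM J. Matrix Anal. Appl.* 30 (2008), 609–638.

[Gri18] A. R. Grimm. *Parametric Dynamical Systems: Transient Analysis and Data Driven Modeling.* PhD thesis, Virginia Tech, 2018.

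[HMMS22] M. Hund, T. Mitchell, P. Mlinarić, and J. Saak. Optimization-based parametric model order reduction via $\mathcal H_2\otimes\mathcal L_2$ first-order necessary conditions. *SIAM J. Sci. Comput.* 44 (2022); arXiv:2103.03136.

[Mat01] L. Mattner. Complex differentiation under the integral. *Nieuw Arch. Wiskd.* (5) 2 (2001), 32–35.

[MBG23] P. Mlinarić, P. Benner, and S. Gugercin. Interpolatory $\mathcal H_2$-optimality conditions for structured linear time-invariant systems. arXiv:2310.10618, 2023.

[MBG24] P. Mlinarić, P. Benner, and S. Gugercin. Interpolatory necessary optimality conditions for reduced-order modeling of parametric linear time-invariant systems. arXiv:2401.10047, 2024.

[MG23] P. Mlinarić and S. Gugercin. $\mathcal L_2$-optimal reduced-order modeling using parameter-separable forms. *SIAM J. Sci. Comput.* 45 (2023); arXiv:2206.02929.

[ML67] L. Meier and D. G. Luenberger. Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12 (1967), 585–588.

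[Pal79] R. S. Palais. The principle of symmetric criticality. *Comm. Math. Phys.* 69 (1979), 19–30.

[TBG26] C. Tilki, T. Breiten, and S. Gugercin. From interpolation to $\mathcal H_2$ optimality: model reduction for infinite-dimensional linear control systems. arXiv:2604.12862, 2026.
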